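# One Smooth Assignment Market Reveals the Marginal Policy Effect If and Only If It Sorts on at Least Two Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform matches $n$ agents to $n$ distinct objects by maximizing a known surplus that depends on $d$ continuous characteristics on each side. This paper asks whether one such market reveals the aggregate effect of a marginal reform that shifts the agents' characteristics. Primitives are assumed sufficiently smooth, sorting is nondegenerate, and agents do not respond strategically. In the continuum limit the effect is not identified. In the finite market it can nevertheless be estimated consistently if and only if $d\ge2$. The minimax error is of exact order $1$ for $d=1$, $(\log n)^{-1/2}$ for $d=2$, and $n^{1/d-1/2}$ for $d\ge3$. No instrument or randomized match is used: the information comes from the small mismatches that a finite market cannot avoid. More generally, under any matching rule that loses total surplus $\Lambda$ relative to the continuum, the minimax error is at least of order $(1+\Lambda)^{-1/2}$.

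## 1 Introduction

Many centralized markets allocate goods of which no two are alike. Every driver is at a different place, and every job asks for a different mix of skills. A policy that changes where riders wait, or which skills workers bring, changes who is matched with whom throughout the market. A comparison of treated and untreated participants misses this rematching.

Arkhangelsky and Rutgers (2025) show that the missing term can be recovered from a single market when there are finitely many goods. Agents on opposite sides of a cutoff are alike but receive different goods. The resulting regression discontinuities, combined with knowledge of the mechanism, identify the Marginal Policy Effect (MPE), the derivative of the average outcome along a reform.

That argument is unavailable when every good is different. In a large market each type of agent receives exactly one type of object, and the assignment is continuous. There is neither a cutoff nor overlap. If strong workers in good jobs earn more, the limiting data cannot say how much is due to the job. Proposition 3.2 confirms that the MPE is then not identified.

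A real market is finite, however, and an agent does not receive exactly the object that the continuum would give her. The discrepancy depends on who else happened to participate. Each discrepancy vanishes as the market grows, while their number increases. The main result, Theorem 3.1, determines which force prevails in a smooth, balanced market with nondegenerate sorting.

| Sorting dimensions | Information in one market | Minimax error for the MPE |
|---|---|---|
| $d=1$ | $1$ | $1$ |
| $d=2$ | $\log n$ | $(\log n)^{-1/2}$ |
| $d\ge3$ | $n^{1-2/d}$ | $n^{1/d-1/2}$ |

Thus a parameter that is unidentified in the limit economy can be consistently estimated on the way to that limit, and the rate improves with dimension. The plane is the critical case. Consistency there rests on the logarithm in the optimal matching theorem of Ajtai, Komlós and Tusnády (1984).

The middle column also measures the total surplus that the finite market loses relative to the continuum. Theorem 5.1 shows that no matching rule can produce more information than the surplus it loses, up to constants. It also shows how a platform in low dimension can buy information at this price, by rounding the characteristics of objects before matching.

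The difficult part is the upper bound. The discrepancies solve a global optimization problem, so they are dependent and have no known distribution. One must show that they vary in every direction, in nearly every region, and in a way that no smooth function of the agent's own type can imitate.

The analysis has limits. The two sides have equal size and equal dimension, and there are no peer effects or strategic responses. Eight derivatives suffice for $d\le2$, but the proof for $d\ge3$ uses $4(d+1)^3$, a number I have not tried to reduce. The estimator has a minimum-distance step that is not designed for computation. I obtain rates, not limit distributions.

The paper builds first on work on equilibrium effects in one market. Wager and Xu (2021) and Munro, Kuang and Wager (2025) add randomized price perturbations. Munro (2025) and Arkhangelsky and Rutgers (2025) use the mechanism instead, and Bengtsson and Engström (2026) express the resulting shadow values as two-stage least squares coefficients. Bright, Delarue and Lobel (2022) study a platform that solves an assignment problem, with finitely many types and known match values. These papers work with finitely many goods or types, where the present difficulty does not arise.

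A second literature separates sorting from the causal influence of a partner. Sørensen (2007) uses the characteristics of other participants as exogenous variation in a parametric model of many markets, and Hoxby (2000) uses population fluctuations in a related way. The source of variation here is theirs. The contribution is to determine how much of it survives, nonparametrically, in one large market. Graham, Imbens and Ridder (2014) study reallocation effects when the observed matching has overlap.

Finally, the proofs draw on random matching. The smoothing and Fourier arguments follow Ambrosio, Stra and Trevisan (2019) and Bobkov and Ledoux (2021). The stability argument follows Hütter and Rigollet (2021) and Manole et al. (2024). Local estimates for optimal matchings are developed by Goldman, Huesmann and Otto (2021) and Goldman, Koch and Trevisan (2026). Xu (2026) uses the fact that a transport potential can be much smaller than its gradient, as Appendix C does. I prove directly the local estimate needed here.

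Section 2 sets out the model and Section 3 states the main result. Section 4 gives examples, Section 5 treats extensions, and Section 6 concludes. Proofs are in the appendices.

## 2 Framework

### 2.1 Environment

Let $\mathcal X,\mathcal Z\subset\mathbb R^d$ be compact convex sets with nonempty interior and smooth boundary. Agent $i$ receives a randomly assigned policy $W_i$ and then has a type $X_i\in\mathcal X$, which may depend on $W_i$. Object $j$ has type $Z_j\in\mathcal Z$.

**Assumption 2.1 (Sampling and Mechanism).** The pairs $(W_i,X_i)$, $i\le n$, are i.i.d. The types $Z_j$, $j\le n$, are i.i.d. with law $Q$ and independent of the agents. The platform chooses a permutation $\sigma$ maximizing $\sum_i\Phi(X_i,Z_{\sigma(i)})$, where $\Phi\in C^\infty(\mathbb R^{2d})$ is known. Ties are broken uniformly at random. Write $A_i=Z_{\sigma(i)}$. Given all these variables, the outcomes $Y_i\in[0,1]$ are independent, and the law of $Y_i$ depends only on $(W_i,X_i,A_i)$, with mean $\mu(W_i,X_i,A_i)$.

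The researcher observes $(W_i,X_i,A_i,Y_i)_{i\le n}$ from one market. The outcome need not be related to $\Phi$. A reform is described by a known score $s$ with $|s|\le1$ and $\mathbb E\,s(W)=0$.

**Assumption 2.2 (Policy Invariance).** The reform of size $\theta$ multiplies the law of $W$ by $1+\theta s$. It leaves unchanged $Q$, the law of $X$ given $W$, and the law of $Y$ given $(W,X,A)$.

Let $p$ and $q$ be the baseline densities of $X$ and $Z$, and define

$$\rho(x)=p(x)\,\mathbb E[s(W)\mid X=x],$$

$$m(x,z)=\mathbb E[\mu(W,x,z)\mid X=x],\qquad m_s(x,z)=\mathbb E[s(W)\mu(W,x,z)\mid X=x].$$

The reform changes the density of agent types to $p+\theta\rho$. It *moves demand* if $\rho\not\equiv0$. Otherwise it causes no rematching in the continuum.

Fix constants $M,M'$ and an integer $k$, with $k\ge8$ if $d\le2$ and $k\ge4(d+1)^3$ if $d\ge3$.

**Assumption 2.3 (Regular Sorting).** The densities satisfy $p,q\ge1/M$. There are a diffeomorphism $T:\mathcal X\to\mathcal Z$ carrying $p$ to $q$, and functions $a,b$, such that

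$$a(x)+b(z)-\Phi(x,z)\ \ge\ |z-T(x)|^2/M,$$

with equality when $z=T(x)$. The $C^k$ norms of $p,q,\rho,a,b,T$ and $R:=T^{-1}$ are at most $M$.

Thus $T$ is the continuum assignment and $b$ is a price schedule supporting it. For $\Phi=x\cdot z$ or $\Phi=-|x-z|^2/2$, such $T,a,b$ exist whenever the domains are uniformly convex and $p,q$ are smooth and positive (Caffarelli 1996; Urbas 1997).

**Assumption 2.4 (Smooth Outcomes).** The $C^k$ norms of $m$ and $m_s$ are at most $M'$.

Let $\mathcal E$ be the class of economies satisfying these four assumptions. Constants in $\lesssim$ and $O(\cdot)$ depend only on $d,k,M,M',\Phi$ and the domains, unless stated otherwise. All $O_P$ statements, and all statements that a probability tends to one, are uniform over $\mathcal E$.

### 2.2 From the Continuum to the Finite Market

Agent $i$'s continuum partner is $U_i=T(X_i)$, and her *mismatch* is $D_i=A_i-U_i$. At baseline, $(U_i)$ and $(Z_j)$ are independent samples from $Q$. Define

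$$S(u,z)=a(Ru)+b(z)-\Phi(Ru,z),\qquad H(z)=\nabla_2^2S(z,z),$$

where $\nabla_2$ differentiates in the second argument. The platform equivalently minimizes $\sum_iS(U_i,Z_{\sigma(i)})$. The matrix $H$ is uniformly positive definite. With $D=z-u$, Taylor's theorem gives

$$S\asymp|D|^2,\quad|\nabla S|\lesssim|D|,\quad S=\tfrac12D\cdot H(u)D+O(|D|^3),\quad\nabla_2S=H(z)D+O(|D|^2).\tag{1}$$

Set

$$\delta_n^2=\begin{cases}1/n,&d=1,\\ (\log n)/n,&d=2,\\ n^{-2/d},&d\ge3,\end{cases}\qquad\qquad r_n=(n\delta_n^2)^{-1/2}.$$

Compare $\sigma$ with the permutation that minimizes total squared distance between the two samples. By (1) and Lemma A.1,

$$\mathbb E\,\frac1n\sum_i|D_i|^2\lesssim\delta_n^2.\tag{2}$$

## 3 The Marginal Policy Effect

### 3.1 The Equilibrium-Adjusted Outcome

Let $\bar s(u)=\mathbb E[s(W)\mid U=u]$. Let $g(z)=\nabla_2m(Rz,z)$ be the causal effect of a small change of partner on the agents who receive $z$. Define $\xi$ and $v$, up to constants, by requiring that for all smooth $\varphi$,

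$$\int\nabla\varphi\cdot H^{-1}\nabla\xi\,dQ=\int\varphi\,\bar s\,dQ,\qquad\int\nabla\varphi\cdot H^{-1}(\nabla v-g)\,dQ=0.\tag{3}$$

Put $F=H^{-1}\nabla\xi$. To first order, the reform moves the partner of an agent from $u$ to $u-\theta F(u)$. Define

$$L_0f=\int f(Rz,z)\,dQ(z),\qquad L_1f=-\int F(z)\cdot\nabla_2f(Rz,z)\,dQ(z),$$

$$\mathrm{MPE}=L_0m_s+L_1m.$$

The two terms are the direct and indirect effects. Let $\mathcal U_n(\theta)$ be the expected average outcome in the market of size $n$. Let $\mathcal U_\infty(\theta)$ be the average outcome under any surplus-maximizing coupling of the type distributions, and set $\delta_\infty=0$.

**Proposition 3.1 (The Equilibrium-Adjusted Outcome).** *In every economy in $\mathcal E$, for $2\le n\le\infty$ and $|\theta|\le1/2$,*

$$|\mathcal U_n(\theta)-\mathcal U_\infty(0)-\theta\,\mathrm{MPE}|\lesssim|\theta|^{3/2}+(|\theta|\delta_n)^{1/2}+\delta_n.$$

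*Moreover, $\mathrm{MPE}=\mathbb E[(Y-v(A))\,s(W)]$ in the baseline continuum economy.*

So the MPE is the derivative of continuum welfare. It also gives the first-order effect in the finite market of any reform with $\delta_n\ll|\theta|\ll1$. The covariance representation of Arkhangelsky and Rutgers (2025) survives, with the elliptic equation for $v$ in place of their linear system for the values of seats.

### 3.2 The Failure of Identification

The equation for $v$ requires $g$, a derivative of $m$ in a direction that leaves the graph of $T$. Continuum data lie on that graph.

**Proposition 3.2 (No Identification in the Continuum).** *Fix laws of $(W,X)$ and $Z$ satisfying Assumption 2.3, with a reform that moves demand. For each $\lambda\in\mathbb R$ there is a binary outcome law with $m,m_s\in C^k$ and $\mathrm{MPE}=\lambda$, and all these laws generate the same baseline continuum data. Those with $|\lambda|\le1$ satisfy Assumption 2.4 once $M'$ exceeds a constant $M_0$ depending on the fixed laws.*

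### 3.3 What One Finite Market Reveals

Let $\mathcal H$ be the $L^2$ Sobolev space of order $k$ on $\mathcal X\times\mathcal Z$. It embeds in $C^{k-d-1}$. Fit the smoothing spline

$$\hat m=\arg\min_{f\in\mathcal H}\ \sum_i\big(Y_i-f(X_i,A_i)\big)^2+\|f\|_{\mathcal H}^2,$$

and define $\hat m_s$ in the same way from the responses $s(W_i)Y_i$. The functionals $L_0,L_1$ depend only on $(p,\rho,q)$, and Lemma D.2 constructs estimates $\hat L_0,\hat L_1$ of them. Set

$$\widehat{\mathrm{MPE}}=\hat L_0\hat m_s+\hat L_1\hat m.$$

**Theorem 3.1 (The Minimax Rate from One Market).** *Suppose Assumptions 2.1–2.4 hold.*

*(a) If $d\ge2$, then $\widehat{\mathrm{MPE}}-\mathrm{MPE}=O_P(r_n)$, uniformly over $\mathcal E$.*

*(b) Let $d\ge1$. Fix laws of $(W,X)$ and $Z$ as in Proposition 3.2, and let $M'\ge M_0$. There is $c>0$ such that, for every $n\ge2$ and every estimator, including one that knows these laws, some economy in $\mathcal E$ with these laws makes the error at least $c\,r_n$ with probability at least $1/4$.*

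*In particular, on such a class a consistent estimator exists if and only if $d\ge2$.*

For intuition, expand the conditional mean of $Y_i$ as $m(X_i,T(X_i))+g(U_i)\cdot D_i+\cdots$. The first term is an unknown function of the agent's type. The second is a regression on $D_i$, whose sum of squares is at most of order $n\delta_n^2$ by (2). This gives the lower bound.

For the upper bound, that variation must remain after every smooth function of $X_i$ has been removed. Define

$$\|f\|_*^2=\sum_if(X_i,A_i)^2+\|f\|_{\mathcal H}^2.$$

The sum is not divided by $n$.

**Proposition 3.3 (Mismatches Reveal Partner Effects).** *Let $d\ge2$ and suppose Assumptions 2.1 and 2.3 hold. Then*

$$\sup_{\|f\|_*\le1}\ \int_{\mathcal Z}\big(|f(Rz,z)|+|\nabla_2f(Rz,z)|\big)\,dz=O_P(r_n).$$

Two smooth outcome functions that are hard to distinguish at the realized matches therefore have nearly the same partner effects.

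The reason depends on the dimension. In the plane, supply and demand are out of balance at about $\log n$ spatial scales. Market clearing forces a mismatch at each scale and in each direction. For $d\ge3$ the smallest scale dominates. The proof first shows that mismatches are of order $n^{-1/d}$ in every region. It then shows that too few objects are available at that distance for the matched pairs to lie near any smooth hypersurface.

## 4 Examples

### 4.1 A Vertical Market

Let $d=1$ and $\Phi=xz$. The highest-scoring agent receives the best object, the second receives the next, and so on. This is serial dictatorship with a common ranking of objects. Equation (3) gives $v'=g$, so an agent's externality accumulates the effects on everyone she pushes down. By Theorem 3.1, no market of this kind is large enough to estimate it consistently without further restrictions.

### 4.2 Riders and Drivers

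Let $d=2$ and let the platform minimize total squared pickup distance in one batch. The policy moves pickup points, and the outcome is trip completion. If both sides are uniform on the same region, then $H=I$ and $\nabla v$ is the projection of $g$ onto gradient fields. One batch gives a consistent estimate of the MPE. However, accuracy $\epsilon$ requires $\log n$ to be of order $\epsilon^{-2}$. Section 5.1 gives a remedy.

### 4.3 Matching on Several Skills

Let $\Phi=x\cdot z$, with $x$ a vector of skills and $z$ a vector of job requirements. The rate is $n^{-1/6}$ with three skills and $n^{-1/4}$ with four. A good fit is harder to find in more dimensions, so the market varies its matches more.

### 4.4 Discussion

If the outcome is the platform's own objective, then $g=\nabla b$ and $v=b$. The adjustment is the shadow price, as in Bright, Delarue and Lobel (2022), and no causal effect has to be learned. The difficulty comes from downstream outcomes. It does not depend on complementarities: the lower bound also holds when $\mu$ is additively separable in $x$ and $z$ (Appendix D.2).

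## 5 Applications and Extensions

### 5.1 The Price of Information

A platform may depart from the optimal assignment in order to learn. A *matching rule* is any choice of permutation based on the policies, the types and independent randomness. Its total loss relative to the continuum is

$$\Lambda=n\,\mathbb E\,\Phi(X,T(X))-\mathbb E\sum_i\Phi(X_i,A_i)=\mathbb E\sum_iS(U_i,A_i).\tag{4}$$

The second equality holds because the sums of $a$ and $b$ do not depend on the permutation. The optimal assignment has $\Lambda\lesssim r_n^{-2}$.

The *$\eta$-rounding rule* tiles $\mathbb R^d$ by cubes of side $\eta$. Each object in a cube contained in $\mathcal Z$ is treated as if it were at the center, and other objects are left alone. The platform then solves the assignment problem for the rounded types, breaking ties at random.

**Theorem 5.1 (Information and Lost Surplus).** *Keep Assumptions 2.1–2.4 and the target MPE, but let the data be generated by another matching rule.*

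*(a) For every matching rule, Theorem 3.1(b) holds with $(1+\Lambda)^{-1/2}$ in place of $r_n$. The constant does not depend on the rule.*

*(b) If $\delta_n\le\eta\le n^{-1/4}$, the $\eta$-rounding rule has $\Lambda\lesssim n\eta^2$, and $\widehat{\mathrm{MPE}}-\mathrm{MPE}=O_P((n\eta^2)^{-1/2})$.*

For $d\le3$ and $n^{-1/4}\le\epsilon\ll r_n$, accuracy $\epsilon$ therefore costs total surplus of order $\epsilon^{-2}$, and no rule is cheaper in order. This cost does not grow with the market. Rounding works because the algorithm cannot see where an object lies within its cube, which makes that position an experiment. The idea is related to noise-induced randomization (Eckles et al. 2020), and the trade-off to tie-breaker designs (Owen and Varian 2020).

### 5.2 Sorting and Influence

The same results apply without any reform.

**Corollary 5.1.** *Suppose Assumptions 2.1, 2.3 and 2.4 hold, with $M'$ large enough. Let $G$ be a known bounded vector field that is not almost everywhere zero. The average partner effect $\int G\cdot g\,dQ$ has minimax rate $r_n$, in the sense of Theorem 3.1 and with constants depending on $G$.*

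In this class, then, one optimally sorted market separates the influence of partners from sorting exactly when $d\ge2$.

## 6 Conclusion

With finitely many goods, cutoffs supply the variation needed to evaluate a local policy. In a smooth assignment market where every good is different, that variation comes from unavoidable mismatch, which the continuum approximation discards. It is insufficient on the line, barely sufficient in the plane, and polynomially large in higher dimensions. Unbalanced markets, low smoothness and limit distributions remain open.

## References

Ajtai, M., J. Komlós and G. Tusnády (1984). On optimal matchings. *Combinatorica* 4.

Ambrosio, L., F. Stra and D. Trevisan (2019). A PDE approach to a 2-dimensional matching problem. *Probability Theory and Related Fields* 173.

Arkhangelsky, D. and W. Rutgers (2025). Evaluating local policies in centralized markets. arXiv:2510.20032.

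Bengtsson, N. and P. Engström (2026). The cascade identity: 2SLS as a policy parameter in capacity-constrained settings. arXiv:2603.21917.

Bobkov, S. and M. Ledoux (2021). A simple Fourier analytic proof of the AKT optimal matching theorem. *Annals of Applied Probability* 31.

Bright, I., A. Delarue and I. Lobel (2022). Reducing marketplace interference bias via shadow prices. arXiv:2205.02274.

Caffarelli, L. (1996). Boundary regularity of maps with convex potentials II. *Annals of Mathematics* 144.

Eckles, D., N. Ignatiadis, S. Wager and H. Wu (2020). Noise-induced randomization in regression discontinuity designs. arXiv:2004.09458.

Gilbarg, D. and N. Trudinger (2001). *Elliptic Partial Differential Equations of Second Order*. Springer.

Goldman, M., M. Huesmann and F. Otto (2021). Quantitative linearization results for the Monge–Ampère equation. *Communications on Pure and Applied Mathematics* 74.

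Goldman, M., L. Koch and D. Trevisan (2026). Large-scale regularity theory for optimal $p$-transport maps and application to concentration in the matching problem. arXiv:2611.25660.

Graham, B., G. Imbens and G. Ridder (2014). Complementarity and aggregate implications of assortative matching. *Quantitative Economics* 5.

Hoxby, C. (2000). The effects of class size on student achievement. *Quarterly Journal of Economics* 115.

Hütter, J.-C. and P. Rigollet (2021). Minimax estimation of smooth optimal transport maps. *Annals of Statistics* 49.

Leonard, H. (1983). Elicitation of honest preferences for the assignment of individuals to positions. *Journal of Political Economy* 91.

Manole, T., S. Balakrishnan, J. Niles-Weed and L. Wasserman (2024). Plugin estimation of smooth optimal transport maps. *Annals of Statistics* 52.

Moser, J. (1965). On the volume elements on a manifold. *Transactions of the AMS* 120.

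Munro, E. (2025). Causal inference under interference through designed markets. arXiv:2504.07217.

Munro, E., X. Kuang and S. Wager (2025). Treatment effects in market equilibrium. arXiv:2109.11647.

Owen, A. and H. Varian (2020). Optimizing the tie-breaker regression discontinuity design. *Electronic Journal of Statistics* 14.

Peyre, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: COCV* 24.

Sørensen, M. (2007). How smart is smart money? *Journal of Finance* 62.

Urbas, J. (1997). On the second boundary value problem for equations of Monge–Ampère type. *Journal für die reine und angewandte Mathematik* 487.

Wager, S. and K. Xu (2021). Experimenting in equilibrium. *Management Science* 67.

Wahba, G. (1990). *Spline Models for Observational Data*. SIAM.

Xu, Y. (2026). Random matching between distinct distributions in two dimensions. arXiv:2610.40509.

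---

# Appendix

Write $\delta=\delta_n$ and let $\mathsf W_2$ be the quadratic Wasserstein distance. Positive constants $c,C$ may change from line to line.

## A Transport Estimates

Two standard facts are used repeatedly.

- **Poincaré's inequality.** On a convex set of diameter $h$, a probability measure whose density has a bounded ratio of maximum to minimum satisfies $\operatorname{Var}f\lesssim h^2\,\mathbb E|\nabla f|^2$. The same constant applies to products of such measures.
- **Peyre's inequality** (Peyre 2018). $\mathsf W_2(\nu,\nu')\le2\sup\{\int\varphi\,d(\nu'-\nu):\int|\nabla\varphi|^2d\nu\le1\}$. In particular, $\mathsf W_2(Q,\nu')$ is at most a constant times the $L^2$ distance between the densities.

**Lemma A.1.** *Let $B$ be convex, with diameter at most $Ch$ and containing a ball of radius $ch$. Let $\nu$ be a probability measure on $B$ whose density has a bounded ratio of maximum to minimum. The empirical measure $\nu_N$ of $N\ge2$ independent draws satisfies*

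$$\mathbb E\,\mathsf W_2^2(\nu_N,\nu)\lesssim h^2\delta_N^2,\qquad\operatorname{Var}\mathsf W_2(\nu_N,\nu)\lesssim h^2/N.$$

*Proof.* For the first bound, rescaling and a radial bi-Lipschitz map reduce to the unit cube. Run reflected heat flow on both measures for time $t=N^{-2/d}$. Each moves by $O(\sqrt t)$ in $\mathsf W_2$, and the density of $\nu$ stays bounded below. By Peyre's inequality and the cosine expansion, the expected squared distance between the smoothed measures is at most

$$\frac CN\sum_{j\in\mathbb N^d\setminus\{0\}}\frac{e^{-ct|j|^2}}{|j|^2}\lesssim\delta_N^2.$$

For the second bound, $\mathsf W_2(\nu_N,\nu)$ is an $N^{-1/2}$-Lipschitz function of the sample. Apply Poincaré's inequality. ∎

**Lemma A.2.** *Let $|f|\le1$, $\|f\|_{C^1}\lesssim1$ and $\int f\,dQ=0$. Let $\xi_f$ be the mean-zero solution of the first equation in (3) with $f$ in place of $\bar s$, and let $F_f=H^{-1}\nabla\xi_f$. Then $\|\xi_f\|_{C^2}+\|F_f\|_{C^1}\lesssim1$. For $|t|\le1/2$ there is a map $\Gamma_t:\mathcal Z\to\mathcal Z$ carrying $Q$ to $(1+tf)Q$, with $\Gamma_t(z)=z+tF_f(z)+O(t^2)$.*

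*Proof.* The equation says that $-\operatorname{div}(qF_f)=qf$ and that $F_f$ is tangent to the boundary. The norm bound is the Schauder estimate for this conormal problem (Gilbarg and Trudinger 2001, Section 6.7), combined with the energy estimate. Following Moser (1965), let $\Gamma_t$ be the flow of the field $F_f/(1+tf)$. The densities $(1+tf)q$ solve its continuity equation. The expansion follows from the $C^1$ bound. ∎

## B Derivation of the Marginal Policy Effect

**Proof of Proposition 3.1.** Let $\pi$ be the law of $(U,A)$ for a randomly chosen agent under the reform. It couples $(1+\theta\bar s)Q$ with $Q$. Put

$$J=\int F\cdot HF\,dQ=\int\xi\,\bar s\,dQ,\qquad\epsilon=|\theta|^3+|\theta|\delta+\delta^2.$$

By Lemma A.2, write $U_i=\Gamma_\theta(U_i^\circ)$ with $U_i^\circ$ i.i.d. from $Q$. Consider the matching that minimizes squared distance between $(U_i^\circ)$ and $(Z_j)$, or the identity coupling if $n=\infty$. By (1),

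$$S(\Gamma_\theta u,z)\le\tfrac12\theta^2(F\cdot HF)(u)+C\big(|\theta|^3+|\theta||z-u|+|z-u|^2\big).$$

Optimality and Lemma A.1 give $\int S\,d\pi\le\theta^2J/2+C\epsilon$. Now define

$$\Xi(u,z)=S(u,z)+\theta\big(\xi(z)-\xi(u)\big)+\tfrac12\theta^2(F\cdot HF)(u).$$

The marginals of $\pi$ give $\int(\xi(z)-\xi(u))\,d\pi=-\theta J$. Hence $\int\Xi\,d\pi\le C\epsilon$.

With $D=z-u$, we have the pointwise bound

$$\Xi\ge c|D+\theta F(u)|^2-C|\theta|^3.$$

For $|D|>K|\theta|$ with $K$ a large constant, this follows from $\Xi\ge c|D|^2-C|\theta||D|$. For $|D|\le K|\theta|$, it follows by completing the square in (1), using $\nabla\xi=HF$. Therefore

$$\int|D+\theta F(u)|^2\,d\pi\lesssim\epsilon.$$

Given all types and the matching, the mean of $Y_i$ under the reform is $(m+\theta m_s)(X_i,A_i)/(1+\theta\bar s(U_i))$. Expanding in $A_i$ around $U_i$ gives

$$\mathcal U_n(\theta)=L_0m+\theta L_0m_s+\int g(u)\cdot D\,d\pi+O(\theta^2+\epsilon)=L_0m+\theta\,\mathrm{MPE}+O(\sqrt\epsilon).$$

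Since $L_0m=\mathcal U_\infty(0)$, this proves the first claim. For the second, take $\varphi=v$ in the first equation of (3) and $\varphi=\xi$ in the second. This gives $\int v\bar s\,dQ=\int F\cdot g\,dQ=-L_1m$. ∎

**Proof of Proposition 3.2.** Since $\bar s\not\equiv0$, there is a polynomial $v_0$ with $\int v_0\bar s\,dQ=-1$. Let $Y$ be Bernoulli with mean

$$\mu_\lambda(w,x,z)=\tfrac12+\tfrac14\sin\!\big(4\lambda[v_0(z)-v_0(Tx)]\big).\tag{5}$$

On the graph of $T$ the outcome is a fair coin for every $\lambda$. Here $m=\mu_\lambda$ and $m_s=(\rho/p)\mu_\lambda$, whose $C^k$ norms are bounded over $|\lambda|\le1$. The direct effect is zero and $v=\lambda v_0$, so $\mathrm{MPE}=\lambda$. ∎

## C Proof of Proposition 3.3

Take $n$ large. For $\|f\|_*\le1$, put $\phi(u,z)=f(Ru,z)$, $\phi_i=\phi(U_i,A_i)$ and $\kappa=k-d-1$. Then

$$\sum_i\phi_i^2\le1,\qquad\|\phi\|_{C^\kappa}\lesssim1.$$

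We must bound $\int(|\phi(u,u)|+|\nabla_2\phi(u,u)|)\,du$. None of the events below depends on $f$.

### C.1 The Plane

By (2), it suffices to work on the event $n^{-1}\sum|D_i|^2\le K\delta^2$ for fixed $K$, with constants depending on $K$. Set

$$h=n^{-1/3},\qquad N=nh^2,\qquad L=n^{1/100}.$$

Consider the squares $B$ of the $h$-grid contained in $\mathcal Z$, with centers $u_B$. They cover all but area $O(h)$. Define

$$\tau_B^2=\delta^2+\frac1N\sum_{i:\,U_i\in B\text{ or }A_i\in B}|D_i|^2,\qquad E_B^2=\frac1N\sum_{U_i\in B}\phi_i^2.$$

Then

$$\sum_Bh^2\tau_B^2\lesssim\delta^2,\qquad\sum_Bh^2E_B^2\le1/n.\tag{6}$$

**Step 1: Most squares are good.** Fix a nonzero smooth $\chi$ with $0\le\chi\le1$, supported in $(-\frac12,\frac12)^2$. Let $\chi_B(u)=\chi((u-u_B)/h)$. For $j$ in $\mathcal J=\{j\in\mathbb Z^2:L\le|j|\le L^2\}$, put

$$e_j(u)=e^{2\pi\mathrm i\,j\cdot(u-u_B)/h},\qquad\psi_j=\chi_Be_j,\qquad\zeta_j=N^{-1/2}\sum_i\big(\psi_j(Z_i)-\psi_j(U_i)\big).$$

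Note that $|\mathcal J|\lesssim L^4$. Divide the frequency plane into $\lceil\log^3n\rceil$ sectors of equal angle $\alpha_0$. Call $B$ *good* if the following hold with suitable fixed constants.

1. For all affine $\ell$, $\ N^{-1}\sum_{U_i\in B}\ell(U_i)^2\asymp\sup_B\ell^2$.
2. For all affine $\ell$, $\ \sum_{j\in\mathcal J}|N^{-1}\sum_i\psi_j(U_i)\ell(U_i)|^2\lesssim L^{-2}\sup_B\ell^2$.
3. For all numbers $y_i$, $\ \sum_{j\in\mathcal J}|N^{-1}\sum_{U_i\in B}e_j(U_i)y_i|^2\lesssim N^{-1}\sum_{U_i\in B}|y_i|^2$.
4. In every sector, the sum of $|\zeta_j|^2/|j|^2$ over $j\in\mathcal J$ is at least $c\alpha_0\log n$.
5. $\tau_B\le\delta\log n$.

Each of conditions 1–4 fails with probability $O(n^{-c})$, by Chebyshev's inequality and the following calculations.

For condition 1, use the basis $1,(u-u_B)/h$. The mean Gram matrix has eigenvalues of order one, and the entries have variance $O(1/N)$.

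For condition 2, take $\ell$ in this basis. The means are Fourier coefficients of a compactly supported function on the unit square with bounded $C^1$ norm. Their squares sum to $O(L^{-2})$ over $|j|\ge L$. The total variance is $O(L^4/N)$.

For condition 3, the matrix $(N^{-1}\sum_{U_i\in B}e_j(U_i)\overline{e_l(U_i)})_{j,l}$ has a mean of operator norm at most $\sup q$. The total variance of its entries is $O(L^8/N)$.

For condition 4, $\mathbb E|\zeta_j|^2\asymp1$, so each sector sum has mean of order $\alpha_0\log n$. Each $\zeta_j$ is a sum of $n$ independent centered terms of size $O(N^{-1/2})$, each nonzero with probability $O(h^2)$. Hence

$$\operatorname{Cov}(|\zeta_j|^2,|\zeta_l|^2)=|\mathbb E\zeta_j\bar\zeta_l|^2+|\mathbb E\zeta_j\zeta_l|^2+O(1/N).$$

The two expectations equal $2h^{-2}\int\chi_B^2e_{j\mp l}\,dQ+O(h^2)$. By Parseval's identity their squares sum to $O(1)$ over $l\in\mathcal J$. The variance of a sector sum is therefore at most $C\sum_{\mathcal J}|j|^{-4}+C(\log n)^2/N\lesssim L^{-2}$. A union bound covers all sectors.

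By (6), the squares violating condition 5 have total area $O(\log^{-2}n)$. So, outside an event of vanishing probability, the squares that are not good have area $O(r_n)$. The integrand is bounded, and they can be discarded.

**Step 2: Market clearing forces variation in every direction.** Fix a good square and write $\tau=\tau_B$. Let $\hat D_j=N^{-1}\sum_i\psi_j(U_i)D_i$, and let $\|\cdot\|$ be the $\ell^2$ norm over $\mathcal J$. Condition 3 gives $\|\hat D\|\lesssim\tau$.

Every object is assigned, so $\sum_i\psi_j(Z_i)=\sum_i\psi_j(A_i)$. Expand $\psi_j(A_i)-\psi_j(U_i)$ to first order, noting that only pairs with an endpoint in $B$ contribute. Multiplying the sum by $h/N$ gives

$$n^{-1/2}\zeta_j=2\pi\mathrm i\,j\cdot\hat D_j+t_j+O(|j|^2\tau^2/h),\tag{7}$$

where $t_j=N^{-1}\sum_ie_j(U_i)\,h\nabla\chi_B(U_i)\cdot D_i$. By condition 3, $\|t\|\lesssim\tau$.

Let $e$ be any unit vector, and put $\alpha=c_1\delta^2/\tau^2$ for a small constant $c_1$. By condition 5, $\alpha\gg\alpha_0$. The cone $\{|j\cdot e^\perp|\le\alpha|j|\}$ therefore contains sectors of total angle at least $c\alpha$. Divide (7) by $|j|$, take the $\ell^2$ norm over this cone, and apply condition 4:

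$$\sqrt\alpha\,\delta\lesssim\|e\cdot\hat D\|+\alpha\tau+\tau/L+L^4\tau^2/h.$$

The left side is $\sqrt{c_1}\,\delta^2/\tau$, whereas $\alpha\tau=c_1\delta^2/\tau$. The last two terms are $O(\delta n^{-c})$, whereas $\delta^2/\tau\ge\delta/\log n$. For $c_1$ small enough, we conclude that

$$\|e\cdot\hat D\|\gtrsim\delta^2/\tau_B\qquad\text{for every unit vector }e.\tag{8}$$

**Step 3: Conclusion.** Let $g_B=\nabla_2\phi(u_B,u_B)$, and let $\ell$ be the affine approximation of $u\mapsto\phi(u,u)$ at $u_B$. For $U_i\in B$,

$$\phi_i=\ell(U_i)+g_B\cdot D_i+O(h^2+|D_i|^2).$$

In particular $\phi_i=\ell(U_i)+O(h^2+|D_i|)$, so condition 1 gives $\sup_B|\ell|\lesssim E_B+\tau_B+h^2$. Multiply the displayed expansion by $\psi_j(U_i)/N$ and sum over $i$. Conditions 1–3 and 5 give

$$\|g_B\cdot\hat D\|\lesssim E_B+L^{-1}\sup_B|\ell|+L^2(h^2+\tau_B^2)\lesssim E_B+\delta n^{-c}.$$

By (8), $|g_B|\lesssim\delta^{-2}\tau_B(E_B+\delta n^{-c})$. Cauchy–Schwarz and (6) now yield

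$$\sum_{B\text{ good}}h^2\Big(|g_B|+\sup_B|\ell|\Big)\lesssim\delta^{-1}n^{-1/2}+n^{-c}\lesssim r_n.$$

The integrand varies by $O(h)$ within a square. This proves the case $d=2$.

### C.2 Mismatch Is Evenly Spread When $d\ge3$

Let $\mathcal P_h$ be the Voronoi partition of $\mathcal Z$ generated by a maximal $h$-separated subset. It has $O(h^{-d})$ convex cells. Each has diameter at most $2h$ and contains a ball of radius $ch$. Use the two scales

$$\varepsilon=n^{-1/(8d(d+1))},\qquad h=\varepsilon^{1/(d+2)}.$$

**Lemma C.1.** *With probability tending to one, $\sum_{U_i\in B}|D_i|^2\lesssim nh^d\delta^2$ for every $B\in\mathcal P_h$.*

*Proof.* Let $P_n,Q_n$ be the empirical measures of $(U_i)$ and $(Z_j)$, and let $V=n^{-1}\sum_iS(U_i,A_i)$.

**Step 1: Prices.** We use the dual solution of Leonard (1983). Let $-\alpha_i$ be the least total cost, under $S$, of matching the agents other than $i$ to $Z_1,\dots,Z_{n-1}$. Put $\beta(z)=\min_i\{S(U_i,z)-\alpha_i\}$. Then

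$$\alpha_i+\beta(z)\le S(U_i,z),\qquad\text{with equality at }z=A_i.\tag{9}$$

To check the equality, relabel agents so that $A_i=Z_i$. Give the edge $l\to i$ length $S(U_l,Z_i)-S(U_i,Z_i)$. Optimality excludes negative cycles. A matching that omits agent $i$ and object $n$ consists of a path from $n$ to $i$ and some cycles. So $-\alpha_i$ is a constant plus the shortest-path distance from $n$ to $i$. The triangle inequality gives $S(U_i,Z_i)-\alpha_i\le S(U_l,Z_i)-\alpha_l$ for all $l$, as required.

The Lipschitz function $\beta$ does not depend on $Z_n$, so it is almost surely differentiable there. By (9), $\nabla\beta(Z_n)=\nabla_2S(U_i,Z_n)$ for the agent $i$ holding that object. Symmetry, (1) and (2) give

$$\mathbb E\int|\nabla\beta|^2\,dQ\lesssim\delta^2.\tag{10}$$

Shift $\alpha$ and $\beta$ by opposite constants so that $\int\beta\,dQ=0$. Since $\beta$ is a minimum of functions with bounded second derivatives, expanding a minimizing function at $z$ and at $A_i$ gives, for almost every $z$,

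$$|\beta(A_i)-\beta(z)|\lesssim\big(|\nabla\beta(z)|+|D_i|+|z-A_i|\big)\,|z-A_i|.\tag{11}$$

Integrating against an optimal coupling of $Q_n$ and $Q$ shows that $\mathbb E|\int\beta\,dQ_n|\lesssim\delta^2$.

**Step 2: Prices are much smaller than their gradient.** Fix $f$ with $\|f\|_{C^1}\le1$ and $\int f\,dQ=0$. Put $t=(\delta n^{-1/2})^{1/2}\le\delta$. Replace each object, independently with probability $t$, by a fresh draw from $(1+f)Q$. Let $V'$ be the new optimal average cost. By (9),

$$\mathbb E[V'\mid U,Z]\ge V+t\int\beta f\,dQ-t\int\beta\,dQ_n.\tag{12}$$

The new objects are i.i.d. from $(1+tf)Q$. Thus $V'$ has the law of the optimal cost with objects $\Gamma_t(Z_j)$, where $\Gamma_t$ comes from Lemma A.2. Keep the original matching in that market. By (1) and $HF_f=\nabla\xi_f$,

$$S(U_i,\Gamma_tA_i)=S(U_i,A_i)+t\big(\xi_f(A_i)-\xi_f(U_i)\big)+O(t|D_i|^2+t^2).$$

The sum of the middle terms has mean zero. Hence $\mathbb EV'\le\mathbb EV+C(t\delta^2+t^2)\lesssim\delta^2$.

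As a function of the $2n$ sample points, $V$ is Lipschitz with $|\nabla V|^2\lesssim V/n$ almost everywhere. The same holds for $V'$. Poincaré's inequality bounds both variances by $C\delta^2/n$. Take expected positive parts in (12), and repeat with $-f$. This gives

$$\mathbb E\Big|\int\beta f\,dQ\Big|\lesssim\delta^2+t+\frac{\delta n^{-1/2}}t\lesssim\delta\,n^{-1/(4d)}=\delta\,\varepsilon^{2d+2}.\tag{13}$$

For each $B'\in\mathcal P_\varepsilon$, choose $\vartheta\ge0$ supported in $B'$ with $\int\vartheta\,dQ=1$, $\vartheta\lesssim\varepsilon^{-d}$ and $|\nabla\vartheta|\lesssim\varepsilon^{-d-1}$. Let $\beta_{B'}=\int\beta\vartheta\,dQ$. Apply (13) to a multiple of $\vartheta-1$ and sum over cells to obtain $\mathbb E\max_{B'}|\beta_{B'}|\lesssim\varepsilon\delta$. Poincaré's inequality gives $\int_{B'}|\beta-\beta_{B'}|^2\lesssim\varepsilon^2\int_{B'}|\nabla\beta|^2$. With (10),

$$\|\beta\|_{L^2(Q)}=O_P(\varepsilon\delta).$$

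**Step 3: A comparison coupling.** With probability tending to one, both samples have the following two properties in every $B'\in\mathcal P_\varepsilon$. The number of points lies between $nQ(B')/2$ and $2nQ(B')$. Their empirical distribution is within $C\delta$ of $Q(\cdot\mid B')$ in $\mathsf W_2$. Indeed, Lemma A.1 conditional on the counts, together with Chebyshev's inequality, bounds the total failure probability by $C\varepsilon^{-d}(n\varepsilon^d)^{-1/3}\to0$. Work on this event.

Let $\tilde P=\sum_{B'}P_n(B')Q(\cdot\mid B')$, and define $\tilde Q$ likewise. Couple $P_n$ with $\tilde P$, and $Q_n$ with $\tilde Q$, optimally within each cell. These couplings move no point more than $2\varepsilon$, and $\tilde Q\le2Q$. So (11) and Step 2 give

$$\|\beta\|_{L^2(Q_n)}=O_P(\varepsilon\delta).\tag{14}$$

Peyre's inequality gives $\mathbb E\,\mathsf W_2^2(\tilde P,\tilde Q)\lesssim\varepsilon^{-d}/n=o(h^d\delta^2)$. Glue the couplings $P_n\to\tilde P\to\tilde Q\to Q_n$, with the middle one optimal. This yields a random path $(u,u',z',z)$. Let $\pi'$ be the law of $(u,z)$.

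Fix $B\in\mathcal P_h$ and put $\chi=(1-\operatorname{dist}(\cdot,B)/h)_+$. Then

$$\int\chi(u)|z-u|^2\,d\pi'\lesssim h^d\delta^2+\mathsf W_2^2(\tilde P,\tilde Q).\tag{15}$$

To see this, treat the three legs separately. The first involves only cells near $B$, of total mass $O(h^d)$. So does the third when $|u'-z'|\le h$. When $|u'-z'|>h$, the third leg is at most twice as long as the second.

**Step 4: Localization.** Multiply (9) by $\chi(U_i)$, and compare the optimal matching with $\pi'$. They have the same marginals, so

$$\frac1n\sum_i\chi(U_i)S(U_i,A_i)-\int\chi(u)S\,d\pi'\le\frac1n\sum_i\big(\chi(U_i)-\chi(A_i)\big)\beta(A_i)-\int\big(\chi(u)-\chi(z)\big)\beta(z)\,d\pi'.$$

The right side is at most

$$h^{-1}\|\beta\|_{L^2(Q_n)}\Big[\Big(\frac1n\sum_i|D_i|^2\Big)^{1/2}+\Big(\int|z-u|^2d\pi'\Big)^{1/2}\Big].$$

This bound does not depend on $B$. By (14) it is $O_P(\varepsilon\delta^2/h)=O_P(h^{d+1}\delta^2)$. Together with (15) and (1), this proves the lemma. ∎

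### C.3 Conclusion When $d\ge3$

Put $N=nh^d$. With probability tending to one, every $B\in\mathcal P_h$ contains between $cN$ and $CN$ of the $U_i$. By Lemma C.1 and Markov's inequality, there are then constants $K,c_0$ such that every set

$$I_B=\{i:U_i\in B,\ |D_i|\le K\delta\}$$

has at least $c_0N$ elements. Fix $u_B\in B$ and write

$$y_{ij}=\Big(\frac{U_i-u_B}h,\ \frac{Z_j-U_i}\delta\Big),\qquad\Omega=\{|y^{(1)}|\le2\}\times\{|y^{(2)}|\le K\}.$$

Give the polynomials of degree less than $\kappa$ the supremum norm on $\Omega$. For such a polynomial $G$ of norm one, let $N_G$ count all pairs $(i,j)$, matched or not, with $U_i\in B$, $y_{ij}\in\Omega$ and $|G(y_{ij})|\le2\gamma$. Since $n\delta^d=1$,

$$\mathbb EN_G\lesssim N\operatorname{vol}\{y\in\Omega:|G(y)|\le2\gamma\},\qquad\operatorname{Var}N_G\lesssim n^2h^d\delta^d+n^3h^d\delta^{2d}\lesssim N.$$

The variance bound uses the independence of pairs that share no agent or object. The volume tends to zero with $\gamma$ uniformly in $G$, because the unit sphere of polynomials is compact and their zero sets are null. Fix $\gamma$ so that $\mathbb EN_G\le c_0N/4$.

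Take a finite $\gamma$-net of that sphere. With probability $1-O(h^{-d}/N)$, we have $N_G\le c_0N/2$ for every cell and every $G$ in the net. Every polynomial of norm one then exceeds $\gamma$ in absolute value at $c_0N/2$ or more of the points $y_{i\sigma(i)}$, $i\in I_B$. Hence, for all cells and all $G$,

$$\|G\|^2\lesssim\frac1N\sum_{i\in I_B}G(y_{i\sigma(i)})^2.\tag{16}$$

Let $G$ be the Taylor polynomial of degree $\kappa-1$ of $(u,D)\mapsto\phi(u,u+D)$ at $(u_B,0)$, written in the variables $y$. On $I_B$ it differs from $\phi_i$ by $O(h^\kappa)$. Since $\kappa\ge4d(d+1)(d+2)$, we have $h^\kappa\le n^{-1/2}$. With $E_B^2=N^{-1}\sum_{U_i\in B}\phi_i^2$, (16) gives $\|G\|\lesssim E_B+n^{-1/2}$.

All norms on this space of polynomials are equivalent. So for $u\in B$,

$$|\phi(u,u)|+|\nabla_2\phi(u,u)|\lesssim\delta^{-1}\|G\|+h^{\kappa-1}\lesssim\delta^{-1}(E_B+n^{-1/2}).$$

Integrate and use $\sum_Bh^dE_B^2\le1/n$. The result is $O(\delta^{-1}n^{-1/2})=O(r_n)$. ∎

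## D Proofs of the Main Theorems

### D.1 The Upper Bound

The first lemma is the usual error bound for a linear functional of a spline (Wahba 1990). It holds for any matching rule that uses only types and independent randomness. Let $\mathcal D=(X_i,A_i)_{i\le n}$.

**Lemma D.1.** *If a linear functional satisfies $|Lf|\le K\|f\|_*$, with $K$ a function of $\mathcal D$, then*

$$\mathbb E[(L\hat m-Lm)^2\mid\mathcal D]\lesssim K^2.$$

*Also $\|\hat m\|_{C^2}=O_P(1)$. Both claims hold for $\hat m_s$ as well.*

*Proof.* Let $\ell$ represent $L$ in the inner product of $\|\cdot\|_*$, so that $\|\ell\|_*\le K$. The normal equations for $\hat m$ give

$$L\hat m-Lm=\sum_i\big(Y_i-m(X_i,A_i)\big)\ell(X_i,A_i)-\langle m,\ell\rangle_{\mathcal H}.$$

Given $\mathcal D$, the residuals are independent, centered and bounded. This proves the first claim.

Apply it to pointwise evaluation of the derivatives of order at most $k-d-1$, for which $K\lesssim1$. Integrating over the evaluation point shows that the Sobolev norm of order $k-d-1$ of $\hat m-m$ is $O_P(1)$. That space embeds in $C^2$, since $k-d-1>d+2$. The argument for $\hat m_s$ is identical. ∎

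**Lemma D.2.** *There are estimators $\hat L_0,\hat L_1$ such that, for $j=0,1$,*

$$\sup_{\|f\|_{C^2}\le1}|\hat L_jf-L_jf|=O_P\big(n^{-(k-1)/(2k+d)}\big).$$

*Proof.* Estimate $p,\rho,q$ by orthogonal series, using the polynomials of degree at most $J\asymp n^{1/(2k+d)}$. For $\rho$, weight observation $i$ by $s(W_i)$. The $L^2$ bias is $O(J^{-k})$ by Jackson's theorem, and the integrated variance is $O(J^d/n)$.

The triples $(p,\rho,q)$ arising in $\mathcal E$ form a totally bounded set in $L^2$. Fix a finite $1/n$-net of this set, and choose its element $(p',\rho',q')$ closest to the estimates. Its distance $\epsilon$ from the truth is $O_P(n^{-k/(2k+d)})$. Let $\hat L_j$ be the functionals of this primed economy. It remains to show that their error is $O(\epsilon^{1-1/k})$. Unmarked norms below are $L^2$ norms.

Integrate the inequality in Assumption 2.3 for each economy along the other economy's assignment, and add. This gives

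$$\|T-T'\|^2\lesssim\int(a-a')(p'-p)+\int(b-b')(q'-q)\lesssim\epsilon\big(\|\nabla(a-a')\|+\|\nabla(b-b')\|\big),$$

where the last step is Poincaré's inequality. The first-order conditions are $\nabla a(x)=\nabla_1\Phi(x,Tx)$ and $\nabla b(z)=\nabla_2\Phi(Rz,z)$. Substituting $z=T'x$ shows that $\|R-R'\|\lesssim\|T-T'\|$. So the last bracket is $O(\|T-T'\|)$, and $\|R-R'\|\lesssim\epsilon$. Interpolation with the $C^k$ bound gives $\|\nabla R-\nabla R'\|\lesssim\epsilon^{1-1/k}$.

Differentiating the first-order condition for $b$, and changing variables, gives

$$H(z)=\nabla^2_{zx}\Phi(Rz,z)\,\nabla R(z),\qquad\bar s(z)q(z)=\rho(Rz)\,|\det\nabla R(z)|.$$

Thus the coefficients $qH^{-1}$ and the sources $\bar sq$ in (3) differ by $O(\epsilon^{1-1/k})$ between the two economies. Subtract the equations and test with $\xi-\xi'$. Since $\nabla\xi$ is bounded, $\|F-F'\|\lesssim\epsilon^{1-1/k}$. The definitions of $L_0$ and $L_1$ now give the claim. ∎

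**Proof of Theorem 3.1(a).** Write

$$\hat L_1\hat m-L_1m=(\hat L_1-L_1)\hat m+L_1(\hat m-m).$$

Our choice of $k$ ensures that $(k-1)/(2k+d)\ge\max\{1/4,\,1/2-1/d\}$. By Lemmas D.1 and D.2, the first term is $O_P(r_n)$. Since $F$ and $q$ are bounded, Proposition 3.3 allows $K=O_P(r_n)$ in Lemma D.1. So the second term is also $O_P(r_n)$. The same argument applies to $\hat L_0\hat m_s$. ∎

### D.2 The Lower Bounds

**Proof of Theorems 5.1(a) and 3.1(b).** Let $\mathbb P_\lambda$ be the law of the data under (5). Constants may now depend on $v_0$. The law of the policies, types and matching does not depend on $\lambda$. The Kullback–Leibler divergence of Bernoulli$(x)$ from Bernoulli$(1/2)$ is at most $4(x-1/2)^2$. By (1) and (4),

$$\mathrm{KL}(\mathbb P_\lambda\,\|\,\mathbb P_0)\lesssim\lambda^2\,\mathbb E\sum_i|D_i|^2\lesssim\lambda^2\Lambda.$$

If $0<\lambda\le c(1+\Lambda)^{-1/2}$ with $c$ small, both economies lie in $\mathcal E$. By Pinsker's inequality, their total variation distance is at most $1/2$. Their MPEs differ by $\lambda$. Any estimator therefore errs by at least $\lambda/2$ with probability at least $1/4$ in one of them. This proves Theorem 5.1(a).

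For the optimal assignment, $1+\Lambda\lesssim r_n^{-2}$, which gives Theorem 3.1(b). When $d=1$, $\lambda$ can be chosen independently of $n$, so even pointwise consistency fails. ∎

For small $\lambda$, the same proof works with the additively separable mean $\frac12+\lambda[v_0(z)-v_0(Tx)]$.

**Proof of Corollary 5.1.** For $d\ge2$, repeat the upper bound with $G$ in place of $-F$. For $d=1$ the upper bound is trivial, since the target is bounded. For the lower bound, choose a polynomial vector field $G_0$ with $\int G\cdot G_0\,dQ=1$, and replace the bracket in (5) by $G_0(Tx)\cdot(z-Tx)$. ∎

### D.3 Rounding

**Proof of Theorem 5.1(b).** Let $\tilde A_i$ be the rounded type of agent $i$'s object. Rounding moves each object by $O(\eta)$, and $\delta\le\eta$. The argument for (2) therefore gives $\mathbb E\sum_i|\tilde A_i-U_i|^2\lesssim n\eta^2$. The same bound follows for $A_i$, so $\Lambda\lesssim n\eta^2$.

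Let $\mathcal G$ consist of the agents' types, the rounded object types and the permutation. Given $\mathcal G$, the $A_i$ are independent, and each rounded object has law $Q$ conditioned on its cube. Put $e_i=A_i-\mathbb E[A_i\mid\mathcal G]$. For rounded objects, $|e_i|\lesssim\eta$ and the conditional covariance is $\frac{\eta^2}{12}(I+O(\eta))$. For the $O_P(n\eta)$ remaining objects, $e_i=0$. Define

$$\omega_i=-\frac{12\,F(\tilde A_i)\cdot e_i}{n\eta^2},\qquad\tilde Lf=\sum_i\omega_if(X_i,A_i).$$

Then $\sum_i\omega_i^2\lesssim(n\eta^2)^{-1}$, so $|\tilde Lf|\lesssim(n\eta^2)^{-1/2}\|f\|_*$.

Given $\mathcal G$, the functional $\tilde L$ is a sum of independent elements of the Hilbert space $\mathcal H^*$, with norms $O(|\omega_i|)$. It is therefore within $O_P((n\eta^2)^{-1/2})$ of its conditional mean in that space. By Taylor's theorem,

$$\mathbb E[\tilde Lf\mid\mathcal G]=-\frac1n\sum_{i\text{ rounded}}F(\tilde A_i)\cdot\nabla_2f(X_i,\tilde A_i)+O(\eta\|f\|_{C^2}).$$

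Replace $\tilde A_i$ by $A_i$ and $X_i$ by $R(A_i)$, restore the unrounded objects, and replace $Q_n$ by $Q$. Each step costs $O_P(\eta)\|f\|_{C^2}$, uniformly in $f$. The last uses Lemma A.1 and the Lipschitz continuity of $z\mapsto F(z)\cdot\nabla_2f(Rz,z)$. The result is $L_1f$.

The condition $\eta\le n^{-1/4}$ means that $\eta\le n^{-1/4}\le(n\eta^2)^{-1/2}$. Hence

$$\sup_{\|f\|_*\le1}|L_1f|=O_P\big((n\eta^2)^{-1/2}\big).$$

The same bound holds for $L_0$, using the weights $1/n$ and the same replacements. The error in Lemma D.2 is $O_P(n^{-1/4})$. The proof of Theorem 3.1(a) now applies with $(n\eta^2)^{-1/2}$ in place of $r_n$. ∎
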